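# Online Boosting Cannot Be Lossless

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner is *lossless* if it predicts as a batch algorithm would after retraining on the examples seen so far, so that their order does not matter. Weak learners can be boosted in the batch setting and in the online setting. We show that they cannot be boosted efficiently in the lossless setting, even when they are lossless themselves.

First, at every level of accuracy there is a lossless weak learner whose accuracy no lossless booster can noticeably improve without nearly exponentially many calls. This bound is unconditional. It extends to boosters with limited order-dependent memory, and its exponent is tight up to polylogarithmic factors.

Second, assuming that learning parity with noise is hard, we give an explicit task that has a polynomial-time lossless weak learner and a polynomial-time online learner making polynomially many mistakes in every order. Yet on some streams of any polynomial length, every polynomial-time lossless learner has error $1/2-o(1)$. Efficient online learning is therefore strictly more powerful than efficient retraining.

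## 1. Introduction

Boosting turns a learner that is slightly better than chance into an accurate one (Schapire, 1990). Besides giving algorithms, it says something about a model of learning: what can be learned efficiently does not depend on the accuracy demanded.

When examples arrive one at a time, the obvious way to learn is to rerun a batch algorithm after each arrival. Oza & Russell (2001) call an online learner *lossless* if it produces the same hypothesis as such retraining. Many general methods of online learning are lossless, including following the leader, exponential weights and Bayesian updating. So is the Standard Optimal Algorithm, which attains the best mistake bound for every class (Littlestone, 1988). If computation is free, a learner loses nothing by forgetting the order of its examples.

Online boosting began as an attempt to keep this property. Oza & Russell started from lossless weak learners and aimed to reproduce AdaBoost in the limit. Chen, Lin & Lu (2012) argued that imitating a batch booster overlooks real differences between the two settings. They formulated an online weak learning assumption and gave a booster with a guarantee throughout the stream. Later work obtained optimal rates (Beygelzimer et al., 2015), agnostic guarantees (Brukhim et al., 2020) and probabilistic forecasts (Noarov & Roth, 2026). All these boosters depend on the order of the examples. We ask whether they must. More generally, can every efficient online learner be replaced by an efficient batch algorithm that is retrained in each round?

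We answer both questions negatively. Suppose the weak learner has advantage $\gamma$ once it has received total weight $m$, and the stream has length $T$. An ordinary online booster then makes fewer than $m$ mistakes.

Our first result (Theorem 1) concerns a booster that stores all past examples as an unordered set, keeps $M$ further bits, and calls the weak learner $q$ times per round. To raise the advantage from $\gamma$ to more than $\gamma+2\varepsilon$, it needs
$$M+\log q\;\ge\;\Omega\big(m(\varepsilon/\log T)^5\big)-O(\log(T/\varepsilon)).$$
Conversely, either $M=O(m\log T)$ or $\log q=O(m\log T)$ suffices. Lossless boosters correspond to $M=0$.

Our second result (Theorem 2) applies to all efficient learners, whether or not they use the weak learner as a black box. It assumes the hardness of learning parity with noise (LPN). We construct a task with a polynomial-time lossless weak learner satisfying the assumption of Chen et al., on which no polynomial-time lossless learner achieves any constant advantage. With one more standard assumption, the separation between online and lossless learning holds for an ordinary class of polynomial-size circuits (Corollary 1).

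The closest earlier result is that of Blum (1994), who gave a class that is efficiently learnable in batch but not online. Bun (2020) and Bun et al. (2024) separated online from private learning. Our task is efficiently learnable both in batch and online, but no efficient batch algorithm can do the online job. We borrow from Blum the use of keys that unlock some labels but not others, and from Decatur et al. (1999) the spreading of a key over many examples. Montanari (2015) showed, in a different setting, that passing to a sufficient statistic can destroy tractability. For learning in the limit, where time is unbounded, order can always be ignored (Fulk, 1990). To our knowledge, no separation between efficient online and lossless learning was known.

## 2. Lossless versus Online Boosting

A *table* is a finite set of examples $(x,y)$ with distinct instances $x$ and labels $y\in\{-1,1\}$. A *task* is a family of tables. A stream $(x_1,y_1),\dots,(x_T,y_T)$ is drawn from one table, in any order and possibly with repetitions.

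In round $t$ the learner sees $x_t$, predicts $\hat y_t\in[-1,1]$, and then sees $y_t$. Its *advantage* is $\frac1T\sum_t y_t\hat y_t$. For binary predictions, advantage $a$ means error rate $(1-a)/2$. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

A weak learner WL also receives a weight $w_t\in[0,1]$ with each label. Let $h_t$ be its hypothesis after $t-1$ rounds, and let $|w|=\sum_t w_t$. We call a deterministic WL *$(\gamma,m)$-weak* on a table if, for every stream from the table and all weights,
$$|w|\ge m\quad\Longrightarrow\quad\sum_t w_ty_th_t(x_t)\ge\gamma|w|. \tag{1}$$
Here $\gamma>0$ and $m$ is an integer. Assumption 1 of Chen et al. is the case $m=\Theta(1/\gamma^2)$.

A learner, possibly randomized, is *lossless* if permuting the earlier (weighted) examples never changes the distribution of its prediction. Its prediction can then be computed from the unordered history, by replaying that history in sorted order.

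It is easy to design a single stream whose order carries useful information. The difficulty is that (1) must hold in *every* order, including any order that a lossless booster invents for itself.

To measure how much of the order a booster needs, we define an *$(M,q)$-booster*. In round $t$ it is given $x_t$, the multiset of earlier examples, its random coins, and a memory of $M$ bits, which it may rewrite after seeing $y_t$. It makes at most $q\ge1$ calls per round. A call trains WL on any sequence of instances seen so far, including $x_t$, with arbitrary labels and weights. It returns the values of the resulting hypothesis on all instances seen so far. Other computation is unlimited. By replay, a lossless booster making $q$ calls per round can be simulated by a $(0,Tq)$-booster.

Enough of either resource makes boosting easy. The first half of the next lemma is the classical device of updating only on mistakes (Littlestone, 1988).

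**Lemma 1.** *Given a $(\gamma,m)$-weak learner, there is an $(m\lceil\log(T+1)\rceil,1)$-booster that makes fewer than $m$ mistakes. There is also a lossless booster that does so with $(T+1)^m$ calls per round.*

*Proof.* Call a sequence of examples a *mistake chain* if the sign of WL's prediction is wrong in every round when WL runs on it with unit weights. Take $\operatorname{sign}(0)=1$. By (1), every mistake chain has length less than $m$.

The first booster remembers the sequence of its own mistakes, as ranks in the sorted history, and predicts with WL trained on that sequence. This sequence is a mistake chain.

The second booster finds the lexicographically first longest mistake chain that can be formed from past examples, and predicts with WL trained on it. If it errs, the new example extends that chain, so the maximum length increases. The maximum length never decreases. ∎

The second booster runs in polynomial time if WL does, $m$ is polynomial, and $\mathrm P=\mathrm{NP}$. Thus a lower bound must either count calls or make a hardness assumption. Section 4 does the former and Section 5 the latter.

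## 3. Lossless Weak Learners

Both of our weak learners either give the correct label or abstain. This lets us deal with weights and repetitions once for both.

A *rule* maps a finite set $Q$ of instances and an instance $x\in Q$ to $R(Q,x)\in\{-1,0,1\}$. It *abstains* if the value is $0$ and *answers* otherwise. For $a\in(0,1]$ and $s\ge0$, the rule is *$(a,s)$-good* on a table if the following two conditions hold.

- On instances of the table, every answer is the correct label.
- For every sequence $x_1,\dots,x_n$ of distinct instances of the table, $R(\{x_1,\dots,x_t\},x_t)$ answers for at least $an-s$ values of $t$.

A rule defines a weak learner as follows. If $x$ occurs in the history, output its recorded label, or $0$ if the recorded labels conflict. Otherwise, for $\lambda\in(0,1]$, let $Q_\lambda$ consist of $x$ and all instances that occurred with weight at least $\lambda$. These sets are nested. Output $R(Q_\lambda,x)$ for the smallest set on which $R$ answers, and $0$ if there is none.

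**Lemma 2.** *This learner is deterministic and lossless. If $R$ is $(a,s)$-good on a table, then $\sum_t w_ty_th_t(x_t)\ge a|w|-s$ for every weighted stream from that table.*

*Proof.* The definition does not refer to the order of the history, and the learner is never wrong.

Fix $\lambda$ and consider the $n_\lambda$ rounds with $w_t\ge\lambda$. Repetitions within this subsequence are answered. Its first occurrences form a sequence of distinct instances whose prefixes are the sets $Q_\lambda$. Since $a\le1$, at least $an_\lambda-s$ of the $n_\lambda$ rounds are answered. Integrating over $\lambda\in(0,1]$ gives the claim. ∎

## 4. Our Lower Bound for Boosters

A natural attempt is a weak learner that abstains on the most recent examples and answers on older ones. This fails because its abstentions reveal which examples are recent. The booster can delete those examples, ask again, and so recover the order.

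We therefore start the stream with a supply of decoys. The weak learner abstains on some decoys along with the recent examples, and the booster cannot tell the two kinds apart. Deleting both leaves a gap among the decoys, from which the weak learner still recognizes the present time.

**The stream.** Fix $\gamma,\varepsilon>0$ with $\gamma+2\varepsilon\le1$, and integers $m$ and $T\ge2$. Set
$$\beta=\gamma+\varepsilon,\quad L=\lceil\log T\rceil,\quad B=\lceil 28L/\varepsilon\rceil,\quad\theta=1/B^2,\quad\kappa=\lfloor\varepsilon m/(4L)\rfloor,$$
and assume $\kappa\ge2$. Note that $\beta B\ge28$ and $1-\beta\ge1/B$.

The instances are $1,\dots,T$. Each independently receives three independent hidden attributes:

- a uniform label;
- a uniform *address* in $[B]^L$;
- a type, which is *early* with probability $\beta$ and *late* otherwise.

The stream lists the early instances by index, and then the late instances in lexicographic order of address, breaking ties by index. We view addresses as the leaves of a $B$-ary tree.

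**The rule.** The rule knows the hidden attributes. Given $Q$, let $N(v)$ be the number of its instances below node $v$. For an internal node $v$, write $N=N(v)$. Let $P_i$ and $X_i$ count the early and late instances of $Q$ below the $i$-th child of $v$.

Call child $c$ *current* if there is a real $\rho\ge0$ such that

- (a) $|P_i-\beta\rho|\le\theta N$ for all $i\ne c$;
- (b) $X_i\le(1-\beta)\rho+\theta N$ for $i<c$, and $X_i=0$ for $i>c$;
- (c) $X_c\ge1$ or $P_c\le\theta N$.

The second alternative in (c) is the one that detects a gap.

**Lemma 3.** *If $N>0$, at most one child is current.*

*Proof.* Suppose $c<c'$ are current, with values $\rho$ and $\rho'$. By (b) for $c$, we have $X_{c'}=0$. So (c) gives $P_{c'}\le\theta N$, and (a) gives $\beta\rho\le2\theta N$. For every $i\ne c$ it follows that
$$P_i\le3\theta N,\qquad P_i+X_i\le\rho+2\theta N\le4\theta N/\beta .$$
Hence $P_c+X_c\ge N-4N/(\beta B)\ge N/2$.

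The conditions for $c'$ give $P_c+X_c\le\rho'+2\theta N$, so $\rho'\ge N/4$. Any third child $i$ then has $P_i\ge\beta N/4-\theta N>3\theta N$, a contradiction. ∎

To compute $R(Q,x)$, descend from the root. At node $v$, do the following.

1. If $N(v)<\kappa$, stop. Abstain if $x$ is below $v$, and otherwise return the label of $x$.
2. Otherwise, if $v$ is a leaf or has no current child, return the label of $x$.
3. Otherwise, move to the current child.

We first show that this rule answers often in every order. Condition (b) limits the share of late instances. Condition (a) forces most early instances to arrive while their subtree is not current.

**Lemma 4.** *For every choice of the hidden attributes, $R$ is $(\beta-\varepsilon/2,\;2L\kappa)$-good.*

*Proof.* Take a sequence of $n$ distinct instances with at least one abstention. Consider the last abstention, and let $v_0,\dots,v_J$ be the nodes visited in that round. Fewer than $\kappa$ of the instances seen by then lie below $v_J$. Each of the others *leaves* at some $v_j$ with $j<J$, meaning that it lies below $v_j$ but not below $v_{j+1}$.

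*Late instances.* At $v_j$ in that round, let $c$ be the current child. For $i<c$, conditions (a) and (b) give $\beta X_i\le(1-\beta)P_i+\theta n$, that is,
$$X_i\le(1-\beta)(P_i+X_i)+\theta n.$$
For $i>c$ we have $X_i=0$. Summing over $i\ne c$ and over $j$, at most $(1-\beta)n+Ln/B$ late instances leave.

*Early instances.* Fix $v=v_j$. We count the early instances that leave at $v$ and on which $R$ abstained when they arrived. Fewer than $\kappa$ of them arrived in rounds with $N(v)<\kappa$. For each of the others, the descent stopped at an ancestor of its leaf strictly below $v$. So the child $c$ of $v$ containing it was current in that round. There are two cases.

If $X_c=0$ in that round, then $P_c\le\theta n$. This accounts for at most $\theta n$ arrivals per child, and at most $n/B$ in total.

If $X_c\ge1$, then $c$ was the last child containing a late instance. This index never decreases. These arrivals therefore form consecutive groups, with children $c_1<\dots<c_g$. Choose one arrival from group $i$, and let $p_i$ be the value of $\beta\rho$ in that round. Summing (a) over the $B-1$ other children shows that, whenever $v$ has a current child,
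$$\beta\rho\le n/(B-1)+\theta n\le2n/B. \tag{2}$$
For $1<i<g$, apply (a) to child $c_i$ in the chosen rounds of groups $i-1$ and $i+1$. This shows that group $i$ has size at most $p_{i+1}-p_{i-1}+2\theta n$. These bounds telescope, and by (2) they sum to at most $6n/B$.

The children $c_1$ and $c_g$ differ from $v_{j+1}$, so neither is current at the last abstention. By (a) and (2), the first and last groups have size at most $3n/B$ each.

The count at $v$ is thus at most $\kappa+13n/B$. Altogether, the number of abstentions is at most
$$(1-\beta)n+14Ln/B+(L+1)\kappa\le(1-\beta+\varepsilon/2)n+2L\kappa.\qquad∎$$

Let WL be the learner that Section 3 builds from $R$. Since $2L\kappa\le\varepsilon m/2$, Lemma 2 shows that WL is lossless and $(\gamma,m)$-weak.

Next we show that WL is of no help on most late instances. Call $x$ *hard* if it is late, no digit of its address equals $1$, and no other instance shares its address. For each fixed $x$,
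$$\Pr[x\text{ is not hard}]\le\beta+L/B+T/B^L\le\beta+\varepsilon/2. \tag{3}$$

**Lemma 5.** *Fix an $(M,q)$-booster and an instance $x$. Let $y$ be the label of $x$, and let $\hat y$ be the prediction made when $x$ arrives. Then*
$$\mathbb E[\,y\hat y\mid x\text{ is hard}\,]\le\delta:=5BL\,T^2\,2^Mq\,e^{-\kappa/B^4}.$$

*Proof.* Let $u$ be the address of $x$, and let $S$ be the set of instances preceding $x$. The *level* of an instance is the length of the common prefix of its address and $u$. Condition on $x$ being hard, on $u$, on $S$, on the levels and labels of the members of $S$, and on the booster's coins.

Given $u$, this conditioning constrains each instance separately. So the hidden attributes of different members of $S$ remain independent. Consider a member of level $j$. Put $c=u_{j+1}\ge2$ and
$$Z=(B-1)\beta+(c-1)(1-\beta)\le B.$$
For each $i\ne c$, the member is early with digit $j+1$ equal to $i$ with probability $\beta/Z$. For each $i<c$, it is late with that digit with probability $(1-\beta)/Z$. No other case occurs. In particular, it is late with probability at least $1/B^2$.

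Define an ideal rule $R^*(Q,x')$ for $x'\in Q\subseteq S\cup\{x\}$. It follows the path to $u$ until the first node $v$ with $N(v)<\kappa$. Such a node exists because the leaf $u$ contains only $x$. It abstains if $x'$ is below $v$, and otherwise returns the label of $x'$. This rule always abstains on $x$, and it is determined by the data on which we conditioned.

Fix $(Q,x')$. By Lemma 3, $R(Q,x')=R^*(Q,x')$ provided that, at each node of the path to $u$ with $N\ge\kappa$, the next node of the path is current. Consider such a node, at depth $j$. Let $n_j\le N$ count the members of $Q$ of level $j$, and take $\rho=n_j/Z$.

By Hoeffding's inequality, each of the at most $2B$ constraints in (a) and (b) fails with probability at most $2e^{-2\theta^2\kappa}$. Condition (c) fails only if the child contains more than $\theta\kappa$ instances and none of them is late. This has probability at most $e^{-\theta\kappa/B^2}$. Summing over depths gives
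$$\Pr[R(Q,x')\ne R^*(Q,x')]\le5BL\,e^{-\kappa/B^4}.$$

For each of the $2^M$ memory contents, run the booster's prediction procedure with $R^*$ in place of $R$. The calls it makes are determined by the conditioned data, and each call involves at most $T^2$ pairs $(Q,x')$. With probability at least $1-\delta$, the two rules agree on all these pairs. On that event, the real and ideal predictions coincide for every memory content.

The event does not depend on $y$, since whether $R$ abstains depends only on addresses and types. The actual memory content does not depend on $y$ either, since earlier calls involved only $S$. So $y$ is a uniform sign independent of the event and of the ideal prediction. The lemma follows. ∎

Averaging (3) and Lemma 5 over $x$ bounds the expected advantage by $\beta+\varepsilon/2+\delta$. Moreover, $\kappa/B^4\ge\Omega(m(\varepsilon/\log T)^5)-1$. With suitable constants, condition (4) below therefore ensures both $\kappa\ge2$ and $\delta\le\varepsilon/2$. This proves our first main result.

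**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma,\varepsilon>0$ satisfy $\gamma+2\varepsilon\le1$, and let $m\ge1$ and $T\ge2$. There is a distribution over streams of length $T$, each paired with a lossless $(\gamma,m)$-weak learner for its table, on which every $(M,q)$-booster with*
$$M+\log q\le c\,m\,(\varepsilon/\log T)^5-C\log(T/\varepsilon) \tag{4}$$
*has expected advantage at most $\gamma+2\varepsilon$.*

For example, take $m$ large, $T=m^{100}$, and a weak learner with error at most $1\%$, counting abstentions as coin flips. An ordinary online booster has error below $m^{-99}$. No lossless booster with $2^{m^{0.99}}$ calls per round can guarantee error below $0.9\%$.

For fixed $\varepsilon$ and $T\gg m$, Lemma 1 shows that (4) is tight up to factors polylogarithmic in $T$. In this sense, exhaustive search is nearly the best lossless booster.

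## 5. An Explicit Separation

The weak learner of Section 4 is an oracle that knows the table, as is usual in lower bounds for boosting. We now give one polynomial-time weak learner for a whole task, and prove a lower bound against algorithms that know its code. The construction uses the fact that more data can make a computation harder: a linear system is easy to solve until noisy equations are mixed into it.

### 5.1. The Task

Let $k$ be a security parameter, assumed large. All linear algebra is over $\mathbb F_2$. Polynomial time means polynomial in $k$ and the number of examples seen.

**Assumption 1 (LPN with noise rate $\eta=\eta(k)$).** *For every polynomial $n=n(k)$, polynomial-size circuits distinguish $(A,As+e)$ from uniform only with negligible advantage. Here $A\in\mathbb F_2^{n\times k}$ and $s\in\mathbb F_2^k$ are uniform, and $e$ has independent Bernoulli$(\eta)$ entries.*

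The assumption goes back to Blum et al. (1993). The rate $\eta=1/\log^5k$ suffices for us. This is a weaker assumption than the rate $k^{-1/2}$ used for public-key encryption (Alekhnovich, 2003). LPN implies one-way functions, and hence a pseudorandom function family $f_z$ with keys $z\in\mathbb F_2^k$ and values in $\{-1,1\}$ (Håstad et al., 1999; Goldreich et al., 1986).

Put $\ell=\lceil\log^2k\rceil$ and $g=\lceil4k/\ell\rceil$. Addresses are now the leaves $u\in\{0,1\}^\ell$ of a binary tree. Draw a master key $K\in\mathbb F_2^k$. For each internal node $v$, draw
$$s_v=(\sigma_v,\tau_v)\in\mathbb F_2^{k}\times\mathbb F_2^k,\qquad z_v\in\mathbb F_2^k,\qquad W_v\in\mathbb F_2^{2k\times k}.$$
These are uniform and independent, subject only to $\sigma_v+\sigma_{v'}=K$ for siblings $v,v'$.

The table has one example for each address $u$, with a uniform label $y_u$. Its instance $x_u$ contains $u$ and $y_uf_K(u)$. For each internal ancestor $v$ of $u$, it also contains
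$$A,\qquad b=As_v+e,\qquad C=AW_v+bz_v^{\top},\qquad y_uf_{z_v}(u). \tag{5}$$
The uniform matrix $A\in\mathbb F_2^{2\ell\times2k}$ and the Bernoulli$(\eta)$ vector $e\in\mathbb F_2^{2\ell}$ are drawn afresh for each pair $(u,v)$. The example is *clean at $v$* if $e=0$, and *noisy at $v$* otherwise.

For a set $I$ of examples below $v$, write $A_I,b_I,C_I,e_I$ for their stacked blocks at $v$. Call the table *regular* if $A_Id\ne e_I$ for every internal $v$, every such $I$ of size $g$, and every nonzero $d\in\mathbb F_2^{2k}$. For fixed $v,I,d$, the vector $A_Id$ is uniform and independent of $e_I$. Hence
$$\Pr[\text{not regular}]\le2^\ell\cdot2^{\ell g}\cdot2^{2k}\cdot2^{-2\ell g}\le2^{-k}. \tag{6}$$
Our task $\mathcal T_k$ is the family of all regular tables of this form.

### 5.2. The Weak Learner

Any $g$ examples below a node reveal one of its two secrets.

**Lemma 6.** *Let $I$ be a set of at least $g$ examples below an internal node $v$ of a regular table. From their instances, one can decide in polynomial time whether all are clean at $v$. If they are, one can compute $s_v$. If they are not, one can compute $z_v$.*

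*Proof.* Suppose $A_Is=b_I$ has a solution $s$. Then $A_I(s+s_v)=e_I$. Regularity, applied to any $g$ members of $I$, forces $s=s_v$ and hence $e_I=0$. Conversely, if $e_I=0$ then $s_v$ is a solution.

If there is no solution, Gaussian elimination finds $\lambda$ with $\lambda^\top A_I=0$ and $\lambda^\top b_I=1$. By (5), $\lambda^\top C_I=z_v^\top$. ∎

Given $Q$, let $Q_v$ be its set of instances below $v$. Sort $Q_v$ by address and cut it into $\lfloor|Q_v|/g\rfloor$ groups of size $g$, discarding the remainder. Call $v$ *open* if it is internal and one of these groups is entirely clean at $v$.

The rule $R(Q,x)$ answers in two situations, and otherwise abstains.

1. If two siblings are open, it recovers $K$ and decodes the label of $x$.
2. If some ancestor $v$ of $x$ has $|Q_v|\ge g$ and a member of $Q_v$ is noisy at $v$, it recovers $z_v$ and decodes the label of $x$.

By Lemma 6, the rule runs in polynomial time and its answers are correct.

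**Lemma 7.** *On every regular table, $R$ is $(1/g,\,(\ell+1)g)$-good.*

*Proof.* Take a sequence of $n$ distinct instances. Suppose the last abstention occurs in round $t$, and let $Q$ be the first $t$ instances. Then no two siblings are open. Following the open nodes down from the root gives at most $\ell+1$ non-open nodes whose subtrees partition the addresses.

Let $v$ be one of these nodes. Each of its $\lfloor|Q_v|/g\rfloor$ groups contains an example that is noisy at $v$. (A leaf has no groups.) Such an example was answered on arrival, by the second case of the rule, unless it was among the first $g-1$ arrivals below $v$. So at least $|Q_v|/g-g$ members of $Q_v$ were answered.

Summing over $v$ gives at least $t/g-(\ell+1)g$ answers in the first $t$ rounds. All later rounds are answered. ∎

By Lemma 2, the resulting lossless learner has advantage at least $1/(2g)$ once $|w|\ge2(\ell+1)g^2$. For large $k$, it is therefore $(1/k,k^2)$-weak.

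### 5.3. Results

Fix a polynomial $T=T(k)$, and take the examples at the first $T$ addresses of a random table. We order them recursively, starting at the root. At an internal node $v$, the examples passed to $v$ are listed in three parts:

1. those clean at $v$ and below its left child, ordered recursively;
2. those clean at $v$ and below its right child, ordered recursively;
3. those noisy at $v$, in any fixed order.

While the stream is inside the subtree of $v$, no noise at $v$ has appeared, so $z_v$ is hidden. Once the stream has left that subtree, the noise has been mixed in, and $s_v$ is hidden from a learner that has forgotten the order.

**Lemma 8.** *Suppose Assumption 1 holds. Fix one of the $T$ addresses $u$, and condition on its example being clean at all its ancestors. Let $S$ be the set of labeled examples preceding it. Given $x_u$ and $S$ sorted by address, a polynomial-size circuit predicts $y_u$ with only negligible advantage.*

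*Proof.* Call the internal ancestors of $u$ *path nodes*. Condition further on all noise vectors at path nodes. The example at $u'$ precedes the one at $u$ exactly when $u'<u$ and it is clean at every common ancestor of $u$ and $u'$. This has three consequences:

- the addresses in $S$ are now fixed;
- every block at a path node in the circuit's input is clean;
- the noise at all other nodes still has its original distribution.

We change the input in two stages.

First, take each of the at most $T\ell$ non-path nodes $v$ that have blocks in $S$. Splitting $A=(A',A'')$, we have $b=A'\sigma_v+(A''\tau_v+e)$. The input depends on $\tau_v$ and on the noise at $v$ only through the vectors $A''\tau_v+e$, because $C$ is computed from $b$. A reduction can sample everything else itself. By Assumption 1, we may therefore replace all vectors $b$ at $v$ by uniform ones, one node at a time.

After this, the only shares $\sigma_v$ that affect the input belong to path nodes. No two path nodes are siblings, so these shares are jointly independent of $K$. At a path node $v$, every block has
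$$C=A(W_v+s_vz_v^\top).$$
Since $W_v$ is uniform, the matrix in parentheses is uniform and independent of all the keys. Hence $K$ and the keys $z_v$ of the path nodes now affect the input only through $f_K$ and $f_{z_v}$.

Second, replace these $\ell+1$ functions by independent random functions. Every occurrence of $y_u$ is then multiplied by its own uniform sign, which occurs nowhere else. The input is now independent of $y_u$.

Each of the polynomially many replacements changes the advantage negligibly. Because security holds against circuits, the bound is uniform over $u$ and over the noise on which we conditioned. ∎

An example is noisy at some ancestor with probability at most $2\ell^2\eta$. On every other example, a lossless learner is subject to Lemma 8, since we may replay its history in sorted order. By (6), conditioning on regularity changes the expected advantage negligibly. Together with Section 5.2 and Lemma 1, this proves our second main result.

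**Theorem 2.** *For large $k$, the task $\mathcal T_k$ has the following properties.*

1. *It has a deterministic, polynomial-time, lossless $(1/k,k^2)$-weak learner.*
2. *It has a deterministic polynomial-time online learner that makes fewer than $k^2$ mistakes on every stream.*
3. *Under Assumption 1, for every polynomial $T(k)$ there is a distribution over streams of length $T$ on which every polynomial-time lossless learner has expected advantage at most $O(\eta\log^4k)+k^{-\omega(1)}$.*

With $\eta=1/\log^5k$, every such lossless learner has error $1/2-o(1)$. If LPN is hard at rate $\eta=k^{-1+c}$ for a constant $c>0$, the weak advantage $\gamma=1/k$ cannot even be raised to $\gamma^{1-2c}$. The hard streams are fixed in advance and do not depend on the learner.

Like the weak learning assumption itself, $\mathcal T_k$ involves a promise about which examples appear. Zero-knowledge proofs remove this promise.

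**Corollary 1.** *Suppose Assumption 1 holds with $\eta=1/\log^5k$. Suppose also that NP has non-interactive proofs in the common reference string model that are statistically and adaptively sound and multi-theorem computational zero-knowledge, as follows from certified trapdoor permutations (Feige et al., 1999). Then some class of polynomial-size Boolean circuits is learnable online in polynomial time with at most $k^2$ mistakes, while every polynomial-time lossless learner has expected error at least $1/2-o(1)$ on some stream of any given polynomial length.*

*Proof.* Generate the table from a short seed $\xi$, using a pseudorandom function for all its randomness. To each matrix $A$, add the value at $(u,v)$ of a $g$-wise independent function, also described by $\xi$. Bound (6) uses only this independence, so it still holds.

Let $\pi_0$ consist of a reference string and a statistically binding commitment to $\xi$ (Naor, 1991). The concept labels $(\pi_0,x,\pi)$ as the table labels $x$ whenever $\pi$ is an accepted proof that $x$ belongs to the committed table. It labels every other string $-1$. Keep only the concepts with a regular table, a sound reference string and a binding commitment. This discards a negligible fraction, and each remaining concept has a polynomial-size circuit.

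The online learner predicts $-1$ until the first positive example, which reveals $\pi_0$. From then on it rejects invalid strings and passes the $x$ of each valid string to the learner in part 2 of Theorem 2.

For the lower bound, attach honest proofs to the stream above, and run the lossless learner on sorted histories. Replace the proofs by simulated ones, then the commitment by a commitment to zero, and then the pseudorandom function that generates the table by a random function. Each step changes the expected advantage negligibly. The table now has its original distribution, and the extra data can be generated from the instances alone. So Lemma 8 applies. ∎

## 6. Conclusion

Efficient weak learning implies efficient strong learning for batch learners and for online learners. We have shown that the implication fails for lossless learners, unconditionally in the black-box model and under LPN in general. The departure of Chen et al. from imitating batch boosters was therefore necessary for a general guarantee. Storing the entire data set is not enough: a booster must also keep information that depends on the order, and Theorem 1 determines the amount up to polylogarithmic factors.

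Our streams are adversarially ordered and our tasks are constructed for the purpose. The results do not exclude lossless boosting on independent examples, or for particular weak learners such as linear ones. It remains open whether the separation holds for a natural concept class, and whether the constant advantage of Theorem 1 can be obtained for an explicit task under a standard assumption.
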